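# Distribution-free Risk Pooling with Correlated Demands: Approximation and Hardness for the Multi-location Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm stocks $n$ locations, observes demand, and then ships between locations at costs that form a metric. It knows only the mean and covariance matrix of demand, and it minimizes worst-case expected cost. Let $\kappa$ be one plus the ratio of net underage cost to overage cost, and assume $\kappa\ge2$. For nested, planar and fixed-dimensional Euclidean networks with arbitrary covariance, we determine the best polynomial-time approximation ratio up to a constant factor, assuming $\mathsf P\ne\mathsf{NP}$. It is $\Theta((\log\kappa)^{1/4})$ when the support of demand is unrestricted. It is $\Theta((\log\kappa)^{1/3})$ when demand is nonnegative and each mean exceeds its standard deviation by a factor of order $\sqrt{\kappa\log n}$. The algorithm solves a second-order cone program and then scales down the resulting safety stock. On general metrics, the same upper bounds hold with $\log n\cdot\log\kappa$ in place of $\log\kappa$. Some dependence on geometry or size is unavoidable: on general metrics with unrestricted support, the best ratio independent of $n$ is $\Theta(\sqrt\kappa)$, which stocking the mean already attains.

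*Key words:* inventory pooling, distribution-free optimization, correlated demand, approximation algorithms

## 1. Introduction

Scarf (1958) showed how much a single location should stock when only the mean and variance of demand are known. In a fulfillment network, a shortage at one location can be covered from another, so the right stock also depends on shipping costs and on correlations. Govindarajan, Sinha and Uichanco (2019) formulated this network problem. They solved a case with two identical locations, and for larger networks they proposed a semidefinite heuristic based on nested shipping costs. Their evidence for the heuristic is numerical. The guarantees obtained since then, by Foussoul and Goyal (2024), assume uncorrelated demands.

This paper asks how close to the robust optimum an efficient algorithm can come when the covariance matrix is arbitrary. A small example shows where the difficulty lies.

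**Example 1.** Two locations have large means and demand deviations $\xi$ and $-\xi$, where $\xi$ has unit variance. Local fulfillment is free, the overage cost is $1$, the underage cost is $199$, and shipping costs $r\le200$. A safety stock $b\ge 1/2$ at each location has worst-case cost
$$2b+r\sup\mathbb E(|\xi|-b)^+=2b+\frac{r}{4b}.$$
For $r=8$, the best choice is $b=1$, and the worst case has $|\xi|=2$ with probability $1/4$. For $r=128$, the best choice is $b=4$, and the worst case has $|\xi|=8$ with probability $1/64$.

Each shipping distance thus has its own most dangerous tail. If a network contains both pairs and they share one shock, the two tails cannot both occur. If their shocks are uncorrelated, they can. For a general covariance matrix, deciding which tails can coexist turns out to be hard. We measure, up to constant factors, what this hardness costs the planner.

### Main Results and Contributions

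Throughout, shipping costs form a metric, fulfillment follows the observation of all demand, and the net underage cost is at least the overage cost. In model (U) the support of demand is unrestricted. In model (N) demand is nonnegative, and we assume the large-mean condition (M) of Section 2.

1. We give a polynomial-time algorithm for arbitrary covariance matrices (Theorem 1). On nested, planar and fixed-dimensional Euclidean networks, its ratio is $O((\log\kappa)^{1/4})$ in (U) and $O((\log\kappa)^{1/3})$ in (N), for any number of locations. On every metric, the ratios are $O((\log n\log\kappa)^{1/4})$ and $O((\log n\log\kappa)^{1/3})$.
2. We prove that the first two ratios are optimal up to constant factors unless $\mathsf P=\mathsf{NP}$ (Theorem 2). The lower bounds hold on three-level nested networks and on a line.
3. We show that geometry makes an exponential difference (Theorem 3). On general metrics in (U), the best polynomial-time ratio that depends only on $\kappa$ is $\Theta(\sqrt\kappa)$, unless $\mathsf P=\mathsf{NP}$.

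### 1.1. Literature Review

The effect of correlation on pooling goes back to Eppen (1979). For robust newsvendors without pooling, Hanasusanto et al. (2015) proved NP-hardness under mean and covariance information, and Natarajan and Teo (2017) developed semidefinite relaxations.

The closest guarantees are those of Foussoul and Goyal (2024). For uncorrelated, nonnegative demands with bounded coefficients of variation, they obtain ratios $O(\log n)$ in fixed-dimensional Euclidean space and $O(\log^4n)$ on general metrics. They also treat sequential arrivals. We allow any covariance matrix and prove matching lower bounds, but our support assumptions differ and we do not treat sequential arrivals. Fafe and Goyal (2026) give a heuristic for metric networks with a known demand distribution. We know of no earlier approximation guarantee for general correlated networks.

Several tools are borrowed. Our program uses linear decision rules (Ben-Tal et al. 2004). Its analysis uses Gaussian rounding as in Nemirovski, Roos and Terlaky (1999), and partitions of unity in the spirit of Lee and Naor (2005). The reductions use smooth label cover (Khot 2002), with consistency imposed through a linear subspace as in Guruswami et al. (2016). To make the covariance matrix computable without a witness, we use secret sharing, an idea from zero-knowledge proofs (Dwork et al. 1992). Broadbent and Grilo (2020) use a related idea for quantum marginals.

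### 1.2. Preliminaries

Let $X=\{1,\dots,n\}$ with $n\ge2$. We identify vectors with functions on $X$ and write $b(A)=\sum_{i\in A}b_i$. The Euclidean norm is $\|\cdot\|$, and $\operatorname{avg}$ denotes a uniform average. Constants in $O(\cdot)$ are universal unless a network class is fixed. We have not optimized them.

## 2. The General Model

The overage cost is $h>0$ and the underage cost is $p$. Local fulfillment costs $s_0\ge0$. Fulfillment of demand at $j$ from $i$ costs $s_0+d_{ij}$, where $d$ is a metric. Put
$$\bar p=p+h-s_0,\qquad \kappa=\bar p/h,$$
and assume $\kappa\ge2$. Given inventory $y$ and demand $D$, the cost $C(y,D)$ is the minimum of
$$h\Big(y(X)-\sum_{i,j} z_{ij}\Big)+p\Big(D(X)-\sum_{i,j} z_{ij}\Big)+\sum_{i,j}(s_0+d_{ij})z_{ij}$$
over shipments $z\ge0$ with $\sum_jz_{ij}\le y_i$ and $\sum_iz_{ij}\le D_j$.

We work with the set of shadow prices and its support function:
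$$\Lambda=\{\lambda\in[0,\bar p]^X:|\lambda_i-\lambda_j|\le d_{ij}\text{ for all }i,j\},\qquad \Psi(x)=\max_{\lambda\in\Lambda}\langle\lambda,x\rangle .$$

**Lemma 1.** *For $y,D\ge0$, we have $C(y,D)=s_0D(X)+h\,(y(X)-D(X))+\Psi(D-y)$.*

All proofs are in Appendix A. The firm knows the mean $m\ge0$ and the covariance matrix $\Sigma$. We study two ambiguity sets.

* **Model (U):** all distributions on $\mathbb R^n$ with these moments. Lemma 1 defines the cost when some demand is negative. This is the setting of Theorem 1 and Lemma 3 of Govindarajan et al. (2019).
* **Model (N):** all distributions on $\mathbb R^n_{\ge0}$ with these moments. This is their problem (5).

In model (N) we always assume
$$m_i\ge4a_n\sqrt{\kappa\,\Sigma_{ii}}\quad\text{for all }i,\qquad\text{where } a_n=\sqrt{8\ln(192n^2)}.\tag{M}$$
This is a substantial restriction. Without any condition, however, even nonemptiness of the ambiguity set is essentially membership in the completely positive cone, which is NP-hard (Dickinson and Gijben 2014).

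Write $b=y-m$ for the safety stock and $\xi=D-m$ for the demand deviation. The worst-case expected cost is the constant $s_0m(X)$ plus
$$T(b)=h\,b(X)+\sup\mathbb E\,\Psi(\xi-b).$$
Let $\mathrm{OPT}=\inf_{b\ge-m}T(b)$. An algorithm has ratio $\alpha$ if its output satisfies $T(b)\le\alpha\,\mathrm{OPT}$. The same ratio then holds for total cost. Our lower bounds use $s_0=0$, so they apply to total cost too.

## 3. The Multi-Location Problem

### 3.1. Decomposable Fulfillment Cost Structures

Call $d$ **$\beta$-decomposable**, where $\beta\ge2$, if for every $r>0$ there is a stochastic matrix $\Theta^r$ such that
$$\Theta^r(i,x)=0\ \text{ if }d_{ix}>r,\qquad \sum_x|\Theta^r(i,x)-\Theta^r(j,x)|\le\frac{\beta d_{ij}}{r}.\tag{1}$$
Row $i$ assigns location $i$ fractionally to nearby hubs, and nearby locations receive similar assignments. We write $(\Theta f)(i)=\sum_x\Theta(i,x)f(x)$. For given $r$ and $\beta$, finding $\Theta^r$ is a linear program.

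Suppose a random partition has clusters of diameter at most $r$ and separates $i$ from $j$ with probability at most $\beta d_{ij}/(2r)$. Assigning each cluster to one of its points and averaging gives (1). Hence:

* Nested cost structures, that is, ultrametrics, have $\beta=2$. Use the classes of the relation $d_{ij}\le r$.
* Subsets of weighted planar graphs have $\beta=O(1)$ (Klein, Plotkin and Rao 1993).
* Subsets of Euclidean $\mathbb R^k$ have $\beta=O(\sqrt k)$ (Charikar et al. 1998).

### 3.2. A Conic Program and the Inventory Solution

Let $\sigma_i$ be the $i$th row of $\Sigma^{1/2}$, and let $K=\lceil\log_4\kappa\rceil$. For a $\beta$-decomposable network, take $\Theta=\Theta^h$. For a general network, take $\Theta=I$. Define $\tilde\sigma_x=\sum_i\Theta(i,x)\sigma_i$.

The variables of the program are scalars $u_i$ and vectors $\phi^k_{ij}=-\phi^k_{ji}\in\mathbb R^n$, for $k=0,\dots,K$:
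$$
\begin{aligned}
B=\min\quad&h\,u(X)+\sum_{k=0}^K2^{-k}\sum_{i<j}d_{ij}\|\phi^k_{ij}\|\\
\text{s.t.}\quad&\Big\|\tilde\sigma_i-\sum_j\phi^k_{ij}\Big\|\le2^{-k}u_i\qquad\text{for all }i,k.
\end{aligned}\tag{2}
$$
Each $\phi^k$ is a linear shipping rule designed for events of probability $4^{-k}$. After it is applied, the remaining imbalance at $i$ has standard deviation at most $2^{-k}u_i$.

From an optimal solution, define
$$\bar b_i=u_i+\frac1h\sum_{k=0}^K2^{-k}\sum_jd_{ij}\|\phi^k_{ij}\|.\tag{3}$$
Thus each location receives extra stock in proportion to the shipping cost incident to it, and $h\bar b(X)\le2B$. Set
$$\Gamma=\begin{cases}700\,\beta\sqrt{K+1}&\text{if }\Theta=\Theta^h,\\ 10\,a_n\sqrt{K+1}&\text{if }\Theta=I.\end{cases}$$
The algorithm stocks
$$y=m+\frac{7\bar b}{t},\qquad\text{where }t=\Gamma^{1/2}\text{ in (U) and }t=\Gamma^{1/3}\text{ in (N)}.\tag{4}$$

**Theorem 1.** *Let $\kappa\ge2$ and let $\Sigma$ be any covariance matrix. Rule (4) runs in polynomial time and has the following ratios.*

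| Network | Model (U) | Model (N), under (M) |
|---|---|---|
| $\beta$-decomposable, with $\beta$ given | $O\big(\beta+(\beta^2\log\kappa)^{1/4}\big)$ | $O\big(\beta+(\beta^2\log\kappa)^{1/3}\big)$ |
| Any metric | $O\big((\log n\log\kappa)^{1/4}\big)$ | $O\big((\log n\log\kappa)^{1/3}\big)$ |

### 3.3. Analysis of the Inventory Solution

A **scenario** is a jointly distributed pair $(\lambda,\xi)$ with $\lambda\in\Lambda$, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq\Sigma$. In model (N) we also require $\xi\ge-m$. For $\theta\ge1$, let $Z(\theta)$ be the supremum of $\mathbb E\langle\lambda,\xi\rangle$ over scenarios with $\mathbb E\lambda_i\le\theta h$ for all $i$. Write $Z=Z(1)$.

We build scenarios from the following bounded substitute for a Gaussian vector.

**Lemma 2.** *Given at most $2n^2$ vectors $v_j\in\mathbb R^n$, there is a symmetric random vector $\gamma$ with $\mathbb E\gamma\gamma^\top=I$ and $|\langle\gamma,v_j\rangle|\le a_n\|v_j\|$ for all $j$. Moreover, for each $v\in\mathbb R^n$ there is a random variable $S(v)$ with $|S(v)|\le2\|v\|$ and $\mathbb E[\gamma S(v)]=v$.*

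**Lemma 3.** *The ambiguity set is nonempty, and $Z\le4\,\mathrm{OPT}$. Also, $Z(\theta)\le\sqrt\theta\,Z$ in (U), and $Z(\theta)\le\theta Z$ in (N).*

The last two inequalities explain why the models have different exponents. In (U), an adversary who makes an event rarer can also make it larger. In (N), nonnegativity may prevent this.

The first main step shows that the stock in any region covers the risk in that region.

**Proposition 1.** *Let $(\lambda,\xi)$ be a scenario of model (U) in which $\lambda$ vanishes outside a fixed set $A$. For every $t\ge1$,*
$$\mathbb E\langle\Theta\lambda,\xi\rangle\le3t\,h\,\bar b(A)+\frac6t\langle\mathbb E\lambda,\bar b\rangle .$$

This local property allows us to scale the stock down. Where expected prices are high, the remaining stock still covers the risk. Where they are low, the loss is bounded by $Z(\cdot)$ itself, so the error of the relaxation does not enter.

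**Proposition 2.** *For every $t\ge1$,*
$$T(7\bar b/t)\le\frac{14B}{t}+2Z(2t^2)+3\beta Z .$$
*The last term is omitted when $\Theta=I$.*

It remains to bound the error of the relaxation.

**Proposition 3.** *In both models, $B\le\Gamma Z$.*

*Proof of Theorem 1.* Propositions 2 and 3 and Lemma 3 give
$$T(7\bar b/t)\le4\,(17\,\Gamma^{1/2}+3\beta)\,\mathrm{OPT}\quad\text{in (U)},$$
$$T(7\bar b/t)\le4\,(18\,\Gamma^{2/3}+3\beta)\,\mathrm{OPT}\quad\text{in (N)},$$
with the term $3\beta$ omitted when $\Theta=I$. Program (2) is a second-order cone program with $O(n^3\log\kappa)$ variables. Propositions 1 and 2 hold for any feasible point, with $B$ replaced by its objective value. Solving (2) to within a factor of two therefore changes only the constants. ∎

## 4. Limits of Approximation

**Theorem 2.** *There are universal constants $c>0$ and $\kappa_0$ such that the following holds for every fixed integer $\kappa\ge\kappa_0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $c(\log\kappa)^{1/4}$ in (U), or ratio $c(\log\kappa)^{1/3}$ in (N) under (M). Both statements hold for three-level nested networks and for locations on a line.*

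**Theorem 3.** *In model (U), stocking the mean has ratio at most $4\sqrt\kappa$ on every metric. For every fixed integer $\kappa\ge4$, no polynomial-time algorithm has ratio $\sqrt\kappa/32$ on all metrics, unless $\mathsf P=\mathsf{NP}$.*

Both reductions start from a theorem of Petrank (1994). For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from **far** graphs, in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic. The next lemma turns this into a question about one explicit covariance matrix.

**Lemma 4.** *For each $\delta\in(0,1)$ there are an integer $R\ge2$ and a polynomial-time algorithm with the following behavior. Its input is a simple graph and an integer $N\ge1$ in unary. It either certifies that the graph is not 3-colorable, or outputs sets $V,\mathcal L$ with $|\mathcal L|=RN$ and a rational matrix $Q\succeq0$ indexed by $V\times\mathcal L$. Every diagonal block of $Q$ equals $I/|\mathcal L|$, and:*

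*(a) If the graph is 3-colorable, then $Q=\mathbb E\gamma\gamma^\top$ for a symmetric random vector $\gamma$ in which every block $\gamma_v\in\mathbb R^{\mathcal L}$ is plus or minus a coordinate vector.*

*(b) If the graph is far, every random vector $\gamma$ with $\mathbb E\gamma\gamma^\top=Q$ satisfies $\mathbb E\operatorname{avg}_v\|\gamma_v\|_\infty\le\delta$.*

For Theorem 2 we build many pairs of locations as in Example 1, using about $\log\kappa$ different distances. In case (a), the dangerous tails of all these distances can occur together. In case (b), they cannot. The total stock ordered by a good algorithm reveals which case holds.

The same instances show that, in (U), estimating $\mathrm{OPT}$ within a factor $c\sqrt{\log\kappa}$ is NP-hard. On nested networks, choosing inventory is therefore provably easier than estimating its optimal cost.

## 5. Conclusion

Under the stated support assumptions, arbitrary correlation is compatible with strong guarantees on nested, planar and fixed-dimensional Euclidean networks. The ratio does not depend on the number of locations, and its dependence on the cost ratio cannot be improved unless $\mathsf P=\mathsf{NP}$.

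We have not determined the best dependence on $n$ for general metrics, or the best ratio in model (N) when (M) fails. Our constants are large, and the numerical performance of (4) remains to be tested.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Subtract $s_0D(X)+h(y(X)-D(X))$ from the objective. What remains is $\bar p\,(D(X)-\sum z_{ij})+\sum d_{ij}z_{ij}$. By linear programming duality, its minimum is the maximum of $\langle\mu,D\rangle-\langle\lambda,y\rangle$ subject to
$$\lambda\ge0,\qquad \mu_j\le\lambda'_j:=\min\{\bar p,\ \min_i(\lambda_i+d_{ij})\}.$$
Every $\mu=\lambda\in\Lambda$ is feasible. Conversely, any feasible pair has $\lambda'\in\Lambda$ and $\mu\le\lambda'\le\lambda$, so its value is at most $\langle\lambda',D-y\rangle$. ∎

### A.2. Proof of Lemma 2

Let $Q_0=I$. Given $Q_k$, draw an independent $g_k\sim N(0,Q_k)$. Let $E_k$ be the event that
$$|\langle g_k,v_j\rangle|\le\tfrac12a_n\,(v_j^\top Q_kv_j)^{1/2}\quad\text{for all }j.$$
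A union bound gives $\Pr(E_k^c)\le4n^2\exp(-a_n^2/8)=1/48$. Put $Q_{k+1}=\mathbb E[g_kg_k^\top1_{E_k^c}]$. By Cauchy–Schwarz and the Gaussian fourth moment,
$$Q_{k+1}\preceq\sqrt{3/48}\;Q_k=Q_k/4.$$

The series $\gamma=\sum_{k\ge0}g_k1_{E_k}$ has independent symmetric terms and converges in $L^2$. Its covariance is $\sum_k(Q_k-Q_{k+1})=I$. Also $|\langle\gamma,v_j\rangle|\le\frac12a_n\|v_j\|\sum_k2^{-k}=a_n\|v_j\|$.

For a unit vector $w$, Jensen's inequality gives
$$\mathbb E|\langle\gamma,w\rangle|\ge\mathbb E\big[|\langle g_0,w\rangle|1_{E_0}\big]\ge\sqrt{2/\pi}-\sqrt{1/48}>\tfrac12.$$
The closed convex set $\{\mathbb E[\gamma S]:|S|\le1\}$ has support function $\mathbb E|\langle\gamma,w\rangle|$. It therefore contains the ball of radius $1/2$, which gives $S(v)$. ∎

### A.3. Proof of Lemma 3

Take a scenario with $\mathbb E\lambda\le h$; the pair $(0,0)$ is one. Apply Lemma 2 to the rows of $(2\Sigma-\mathbb E\xi\xi^\top)^{1/2}$. This gives a centered vector $\zeta$ with covariance $2\Sigma-\mathbb E\xi\xi^\top$ and $|\zeta_i|\le a_n\sqrt{2\Sigma_{ii}}$.

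Let $(\lambda^\circ,\xi^\circ)$ equal $(\lambda,\xi)$ or $(0,\zeta)$, each with probability $1/2$. The law of $m+\xi^\circ$ belongs to the ambiguity set; in (N) this uses (M). The price
$$\lambda'=\tfrac12(\lambda^\circ-\mathbb E\lambda^\circ+2h)$$
lies in $\Lambda$ and has mean $h$ at every location. Hence, for every $b$,
$$T(b)\ge h\,b(X)+\mathbb E\langle\lambda',\xi^\circ-b\rangle=\tfrac14\mathbb E\langle\lambda,\xi\rangle .$$
This proves $Z\le4\,\mathrm{OPT}$.

Now take a scenario with $\mathbb E\lambda\le\theta h$. With probability $1/\theta$, use $(\lambda,\sqrt\theta\,\xi)$ in (U), or $(\lambda,\xi)$ in (N). Otherwise use $(0,0)$. The result is a scenario with mean price at most $h$, and the two remaining bounds follow. ∎

### A.4. Proof of Proposition 1

It suffices to treat $t=1$. The general case follows by applying it to the pair that equals $(\lambda,t\xi)$ with probability $t^{-2}$ and $(0,0)$ otherwise.

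Write $\xi_i=\langle\sigma_i,\gamma\rangle$ with $\mathbb E\gamma\gamma^\top\preceq I$. Then $\langle\Theta\lambda,\xi\rangle=\sum_i\lambda_i\langle\tilde\sigma_i,\gamma\rangle$. Define the quantile functions
$$w_k(i)=\min\{r\ge0:\Pr(\lambda_i>r)\le4^{-k}\}\quad(0\le k\le K),\qquad w_{K+1}\equiv\bar p.$$
They increase with $k$, and $w_0=0$. Each is 1-Lipschitz, because $\lambda_j\le\lambda_i+d_{ij}$ surely. Split $\lambda$ into the layers
$$\lambda^k=\min(\lambda,w_{k+1})-\min(\lambda,w_k),\qquad 0\le k\le K.$$
Layer $k$ is 2-Lipschitz, vanishes outside $A$, and satisfies
$$0\le\lambda^k\le w_{k+1},\qquad \Pr(\lambda^k_i\ne0)\le4^{-k}.$$
Consequently,
$$\|\lambda^k_i\|_{L^2}\le2^{-k}w_{k+1}(i),\qquad\|\lambda_i^k-\lambda_j^k\|_{L^2}\le3\cdot2^{-k}d_{ij}.$$

Use the $k$th shipping rule on layer $k$:
$$\sum_i\lambda^k_i\langle\tilde\sigma_i,\gamma\rangle=\sum_{i\in A}\lambda_i^k\Big\langle\tilde\sigma_i-\sum_j\phi^k_{ij},\gamma\Big\rangle+\sum_{i<j}(\lambda_i^k-\lambda_j^k)\langle\phi^k_{ij},\gamma\rangle .$$
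Only pairs that meet $A$ contribute to the last sum. Apply Cauchy–Schwarz, sum over $k$, and use (2) and (3):
$$\mathbb E\langle\Theta\lambda,\xi\rangle\le\sum_{i\in A}u_i\sum_{k=0}^K4^{-k}w_{k+1}(i)+3h\sum_{i\in A}(\bar b_i-u_i).$$
Finally,
$$\mathbb E\lambda_i\ge\sum_{k=1}^K4^{-k}\big(w_k(i)-w_{k-1}(i)\big)\ge\frac34\sum_{k=1}^K4^{-k}w_k(i),$$
and $4^{-K}\bar p\le h$. Hence $\sum_{k=0}^K4^{-k}w_{k+1}(i)\le6\,\mathbb E\lambda_i+h$. Since $u\le\bar b$, the claim follows. ∎

### A.5. Proof of Proposition 2

Put $b=7\bar b/t$. Fix a distribution in the ambiguity set, and let $\lambda$ be a measurable maximizer in $\Psi(\xi-b)$. Define
$$A=\{i:\mathbb E\lambda_i>4t^2h\},\qquad\rho_i=\min_{j\notin A}d_{ij},$$
with $\rho=\infty$ if $A=X$. Write $\lambda=\lambda'+\lambda''$, where $\lambda'=(\lambda-\rho)^+$ and $\lambda''=\min(\lambda,\rho)$.

*The part $\lambda'$.* If $j\notin A$ attains $\rho_i$, then $\lambda'_i\le\lambda_j$. Thus $\mathbb E\lambda'_i\le4t^2h$ for all $i$. Since $\lambda'/2\in\Lambda$,
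$$\mathbb E\langle\lambda',\xi\rangle\le2Z(2t^2).$$

*The part $\Theta\lambda''$.* The price $\lambda''$ lies in $\Lambda$, vanishes outside $A$, and is at most $\lambda$. The definition of $A$ gives $4t^2h\,\bar b(A)\le\langle\mathbb E\lambda,\bar b\rangle$. By Proposition 1,
$$\mathbb E\langle\Theta\lambda'',\xi\rangle\le\frac7t\langle\mathbb E\lambda,\bar b\rangle=\langle\mathbb E\lambda,b\rangle .$$

*The remainder $f=\lambda''-\Theta\lambda''$.* It is zero if $\Theta=I$. Otherwise $|f|\le h$, and we claim that $\Theta\lambda''$ is $2\beta$-Lipschitz. If $d_{ij}\ge h$, its increment is at most $d_{ij}+2h\le3d_{ij}$. If $d_{ij}<h$, its increment is
$$\Big|\sum_x\big(\Theta(i,x)-\Theta(j,x)\big)(\lambda''_x-\lambda''_i)\Big|\le\frac{\beta d_{ij}}h\cdot2h.$$
So $(f+h)/(3\beta)$ lies in $\Lambda$ and is at most $h$. This gives $\mathbb E\langle f,\xi\rangle\le3\beta Z$.

Adding the three bounds gives $\mathbb E\Psi(\xi-b)\le2Z(2t^2)+3\beta Z$. Also $h\,b(X)\le14B/t$. ∎

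### A.6. Proof of Proposition 3

**Duality.** Program (2) is strictly feasible. Attach the multiplier $2^{-k}F_k(i)\in\mathbb R^n$ to the residual in constraint $(i,k)$. Conic duality gives 1-Lipschitz maps $F_k:X\to\mathbb R^n$ with
$$B=\sum_{k=0}^K2^{-k}\sum_i\langle(\Theta F_k)(i),\sigma_i\rangle,\qquad\sum_{k=0}^K4^{-k}\|F_k(i)\|\le h\quad\text{for all }i.\tag{5}$$
Recall that $4^K<4\kappa$.

**A mixing inequality.** For finitely many indices $k$, suppose we have:

* vectors $\gamma_k$ from Lemma 2, applied to a family that includes all the $\sigma_i$;
* random functions $f_k$ and deterministic functions $U_k$ on $X$, all $L$-Lipschitz, with $|f_k|\le U_k\le L\bar p$;
* weights $\pi_k\ge1/(16\kappa)$ with $\sum_k\pi_k\le1$ and $\sum_k\pi_kU_k\le Lh$.

Put $v_k=\sum_i\mathbb E[f_k(i)\langle\sigma_i,\gamma_k\rangle]$. Then
$$W:=\Big(\sum_k\pi_kv_k^2\Big)^{1/2}\le2LZ.\tag{6}$$

To prove (6), assume $W>0$. With probability $\pi_k$, use
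$$\lambda=\frac{f_k+U_k}{2L},\qquad\xi_i=\frac{v_k}W\langle\sigma_i,\gamma_k\rangle,$$
and with the remaining probability use $(0,0)$. Then $\lambda\in\Lambda$, $\mathbb E\lambda\le h$, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\Sigma$. Since $|v_k|/W\le\pi_k^{-1/2}\le4\sqrt\kappa$, condition (M) gives $\xi\ge-m$ in model (N). The value of this scenario is $W/(2L)$.

**General metrics.** Here $\Theta=I$. Choose $\gamma_k$ from Lemma 2 for the vectors $\sigma_i$, $F_k(i)$ and $F_k(i)-F_k(j)$. Apply (6) with
$$f_k=\langle F_k,\gamma_k\rangle,\qquad U_k=a_n\|F_k\|,\qquad\pi_k=\tfrac34\,4^{-k},\qquad L=4a_n.$$
The hypotheses follow from (5), and $v_k=\sum_i\langle F_k(i),\sigma_i\rangle$. Cauchy–Schwarz gives
$$B\le\sqrt{K+1}\cdot\tfrac2{\sqrt3}\cdot8a_nZ\le\Gamma Z.$$

**Decomposable metrics.** Choose one $\gamma$ from Lemma 2 for the vectors $\sigma_i$. Put $r_\ell=2^\ell h$ and $\Theta_\ell=\Theta^{r_\ell}$ for $\ell\ge0$, with $\Theta_0=\Theta$.

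Let $\chi_\ell$ be the piecewise linear function on $[h,\infty)$ that equals $1$ at $r_\ell$ and $0$ at the other nodes $r_{\ell'}$. It is $(2/r_\ell)$-Lipschitz and vanishes from $2r_\ell$ onward. At each point $x$, at most two of these functions are nonzero, and
$$\sum_\ell\chi_\ell(x)=1,\qquad\sum_\ell r_\ell\chi_\ell(x)=x.$$

Fix $k$, and write $F=F_k$ and $H_k=h+\|F\|$. By (5), $h\le H_k\le r_{2k+1}$. Telescoping gives $\Theta F=\sum_{e=0}^{2k+1}G_{k,e}$, where
$$G_{k,0}=\sum_\ell\chi_\ell(H_k)\,\Theta_\ell F,\qquad G_{k,e}=\sum_{\ell\ge e}\chi_\ell(H_k)\,(\Theta_{\ell-e}-\Theta_{\ell-e+1})F\quad(e\ge1).$$

Let $S_r(v)=S(v)$ if $\|v\|\le3r$, and $S_r(v)=0$ otherwise. Define
$$\psi_{\ell,0}(i)=\sum_x\Theta_\ell(i,x)\,S_{r_\ell}(F(x)),$$
$$\psi_{\ell,e}(i)=\sum_{x,x'}\Theta_{\ell-e}(i,x)\,\Theta_{\ell-e+1}(i,x')\,S_{r_{\ell-e}}\big(F(x)-F(x')\big)\quad(1\le e\le\ell),$$
and set $f_{k,e}=\sum_{\ell\ge e}\chi_\ell(H_k)\,\psi_{\ell,e}$.

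Whenever a term of $f_{k,e}(i)$ has positive weight, the truncation in $S_r$ has no effect. Indeed, for $e=0$ we have $\|F(x)\|\le H_k(i)+r_\ell\le3r_\ell$. For $e\ge1$ we have $d_{xx'}\le3r_{\ell-e}$. Therefore
$$\mathbb E[\gamma f_{k,e}(i)]=G_{k,e}(i).$$

Each $\psi_{\ell,e}$ is an average of numbers of size at most $6r_{\ell-e}$. By (1), its weights at $i$ and $j$ differ by at most $\frac32\beta d_{ij}/r_{\ell-e}$ in $\ell_1$ norm. So $\psi_{\ell,e}$ is $9\beta$-Lipschitz, and $\chi_\ell(H_k)\psi_{\ell,e}$ has Lipschitz constant at most $9\beta+12\le15\beta$. At most four values of $\ell$ are active at $i$ or $j$. Hence
$$f_{k,e}\text{ is }60\beta\text{-Lipschitz},\qquad|f_{k,e}|\le6\cdot2^{-e}H_k.$$

Now fix $e$. Apply (6) to the indices $0\le k\le K$ with $2k+1\ge e$, using
$$U_k=6\cdot2^{-e}H_k,\qquad\pi_k=\tfrac38\,2^e4^{-k},\qquad L=60\beta.$$
These weights sum to at most one and exceed $1/(16\kappa)$. Also $U_k\le48\bar p$, and (5) gives $\sum_k\pi_kU_k\le\frac94\cdot\frac73h$. So the hypotheses hold. By (6) and Cauchy–Schwarz,
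$$\sum_k2^{-k}\sum_i\langle G_{k,e}(i),\sigma_i\rangle\le\sqrt{K+1}\;\sqrt{8/3}\;2^{-e/2}\cdot120\beta Z.$$
Summing over $e\ge0$ gives $B\le700\beta\sqrt{K+1}\,Z$. ∎

### A.7. Proof of Lemma 4

**A constraint system.** For each vertex $i$, introduce three shares $x_{i,1},x_{i,2},x_{i,3}\in\mathbb F_3$. For each edge $e=ij$, introduce $g_e\in\{\pm1\}$ and $t_{e,1},t_{e,2},t_{e,3}\in\mathbb F_3$. Impose three product constraints and one sum constraint:
$$t_{e,c}=g_e(x_{i,c}-x_{j,c})\quad(c=1,2,3),\qquad t_{e,1}+t_{e,2}+t_{e,3}\ne0.$$
Each constraint has at most four variables and exactly 18 satisfying assignments. If all four constraints of $ij$ hold, the colors $\sum_cx_{i,c}$ and $\sum_cx_{j,c}$ differ. For a far graph, every assignment therefore violates at least an $\varepsilon_0/4$ fraction of the constraints.

A proper coloring yields a random satisfying assignment as follows. Multiply all colors by one random sign. Choose the shares of each vertex uniformly, subject to their sum being its color. Choose the $g_e$ independently and uniformly. The assignment to each constraint is then uniform on its 18 possibilities.

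The joint law for any two distinct constraints does not depend on the coloring. There are three cases.

* Two product constraints involve at most two shares of any vertex. The distinct shares and signs they involve are independent and uniform.
* Consider the sum constraint of $e'$ and a constraint of $e\ne e'$. Some endpoint of $e'$ lies outside $e$. Its shares and $g_{e'}$ make $t_{e'}$ uniform on the vectors with nonzero sum, independently of the other constraint.
* The sum constraint and the $c$th product constraint of $e=ij$ are determined by $g_e$, $x_{i,c}$ and the vector $x_i-x_j$. These three are independent. The first two are uniform, and the global sign makes the third uniform on the vectors with nonzero sum.

We can thus compute, from the graph alone, the matrix $Q_0$ of these joint probabilities. Its rows and columns are indexed by pairs (constraint, satisfying assignment), and its diagonal blocks are $I/18$.

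**Repetition.** Fix integers $\nu\le\ell$, to be chosen below. Let $V$ be the set of $\ell$-tuples of constraints. A label consists of a satisfying assignment for each coordinate and an extra index in $\{1,\dots,N\}$. Thus $R=18^\ell$. Put
$$Q=Q_0^{\otimes\ell}\otimes I_N/N.$$

Given $v\in V$, form a question $w$ by choosing $\nu$ random coordinates and replacing the constraint in each by a random one of its variables. Let $\mathrm{pr}_{vw}$ restrict labels of $v$ to $w$, keeping the extra index. Extend it linearly to $\mathbb R^{\mathcal L}$ by summing over fibers. Call $\gamma$ **consistent** if $\gamma_w:=\mathrm{pr}_{vw}\gamma_v$ depends only on $w$. Consistent vectors form a subspace.

Suppose the graph is 3-colorable. Draw $\ell$ independent random satisfying assignments, one for each coordinate. Also draw one common extra index and one common sign. Let $\gamma_v$ be the signed indicator of the resulting label of $v$. Then $\gamma$ is consistent and $\mathbb E\gamma\gamma^\top=Q$, which proves (a).

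The algorithm checks that $Q\succeq0$ and that its range consists of consistent vectors. If either check fails, the graph is not 3-colorable.

**Far graphs.** Consider the game in which one prover labels a uniform $v$, another labels $w$, and they win if the labels agree under $\mathrm{pr}_{vw}$. Condition on the $\nu$ chosen positions and on the constraints in the other positions. Winning then requires winning the $\nu$-fold repetition of the constraint–variable game, whose value is at most $1-\varepsilon_0/16$.

By Raz (1998), the value of the $\nu$-fold repetition of a game with value at most $1-\varepsilon$ and bounded answer sets tends to zero, at a rate depending only on $\varepsilon$ and that bound. Put $\eta=\delta/3$ and choose $\nu$ so that our game has value below $\eta^6/32$. Then put
$$\Delta=18^\nu,\qquad M=16\Delta^2/\eta^4,\qquad\ell=\lceil\nu M^2\rceil.$$
Each fiber of $\mathrm{pr}_{vw}$ has at most $\Delta$ labels. Two distinct labels fall in the same fiber with probability at most $\nu/\ell$.

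Let $\gamma$ be a fixed consistent vector with $\operatorname{avg}_v\|\gamma_v\|^2=1$, and suppose $\operatorname{avg}_v\|\gamma_v\|_\infty>3\eta$. Call $v$ *peaked* if $\|\gamma_v\|_\infty\ge\eta$ and $\|\gamma_v\|\le1/\eta$. The other $v$ contribute at most $2\eta$ to the average. By Cauchy–Schwarz, more than an $\eta^2$ fraction of all $v$ are peaked.

A peaked $\gamma_v$ has at most $M$ entries larger than $\eta/(4\Delta)$ in absolute value. With probability at least $1/2$ over $w$, no two of them share a fiber. The other entries contribute at most $\eta/4$ to any fiber. In that event, the list
$$\{a:|\gamma_w(a)|>\eta/2\}$$
contains the projection of the label maximizing $|\gamma_v|$. The list has at most $16/\eta^4$ members, since each of their fibers contains an entry of $\gamma_v$ larger than $\eta/4$ in absolute value.

Let the first prover answer the maximizing label, and let the second answer a random member of its list. They win with probability at least $\eta^2\cdot\frac12\cdot\eta^4/16$, a contradiction.

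By homogeneity, every $\gamma$ in the range of $Q$ satisfies
$$\operatorname{avg}_v\|\gamma_v\|_\infty\le\delta\,(\operatorname{avg}_v\|\gamma_v\|^2)^{1/2}.$$
A random vector with second moment $Q$ lies in this range almost surely and has $\mathbb E\|\gamma_v\|^2=1$. Jensen's inequality gives (b). ∎

### A.8. Proof of Theorem 2

**The network.** Take $h=1$, $s_0=0$ and $\bar p=\kappa$. Let $J$ be the largest integer with $2J4^J\le\kappa$, so that $J=\Theta(\log\kappa)$. Fix an integer $\theta\in[1,J]$. For $k=1,\dots,J$, put
$$q_k=4^{-k},\qquad r_k=\theta4^k.$$
Apply Lemma 4 with $N$ equal to the number of edges, and with a small $\delta$ that depends only on $\kappa$.

We need vectors $z^{k,\omega}\in\{-1,0,1\}^{\mathcal L}$, indexed by $\omega$ in a set $\Omega$ of polynomial size. For uniform $\omega$, their coordinates must be four-wise independent, each equal to $+1$ and to $-1$ with probability $q_k/2$. Evaluating random polynomials of degree at most three over a sufficiently large field of characteristic two provides such vectors.

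Create two kinds of pairs of locations. Their deviations are linear functions of a vector $\gamma$.

* For each $(k,v,\omega)$, a **test pair** has internal distance $r_k$ and deviations $\pm\langle z^{k,\omega},\gamma_v\rangle/(|V||\Omega|)$. Its means are positive integers large enough for (M).
* For each $(v,a)\in V\times\mathcal L$, a **guard pair** has internal distance $r_1$, deviations $\pm\varepsilon\gamma_v(a)$ and means $\varepsilon$, where $\varepsilon=1/(r_1|V||\mathcal L|)$.

Put locations of different pairs at distance $r_J$, which gives a three-level nested network. Alternatively, place the pairs along a line with gaps $r_J$. The proof covers both layouts.

Let $\Sigma$ be the covariance of the deviations when $\gamma$ has covariance $Q$. The guards satisfy (M) once $|\mathcal L|\ge16\kappa a_n^2$. This holds for all large graphs, because $n$ is polynomial in $N$ and $|\mathcal L|\ge N$. We may also assume $|\mathcal L|\ge4^J$.

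For any distribution in the ambiguity set, the guard deviations define a centered $\gamma$ with covariance $Q$. All deviations are almost surely the stated functions of $\gamma$, because the differences have zero variance. In model (N), the guards also force $\|\gamma_v\|_\infty\le1$.

**Upper bounds on OPT.** Give each test location safety stock $\tau/(|V||\Omega|)$ with $\tau>0$, and give the guards none. Consider a pair with internal distance $r$, deviations $\pm x$, and safety stock $b\ge0$ at each end. It contributes at most $r(|x|-b)^+$ to $\Psi$. The guards therefore contribute at most $1$ in expectation, and
$$\mathrm{OPT}\le2J\tau+1+\sup\mathbb E\operatorname{avg}_v\Phi(\gamma_v),\qquad\Phi(x)=\sum_kr_k\,\mathbb E_\omega\big(|\langle z^{k,\omega},x\rangle|-\tau\big)^+.\tag{7}$$

The variable $Y=\langle z^{k,\omega},x\rangle$ has variance $q_k\|x\|^2$. The inequalities $(|Y|-\tau)^+\le|Y|$ and $(|Y|-\tau)^+\le Y^2/(4\tau)$ give
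$$\Phi(x)\le\theta2^{J+1}\|x\|,\qquad\Phi(x)\le\frac{J\theta\|x\|^2}{4\tau}.\tag{8}$$
We claim that the factor $J$ disappears when $x$ has no large entry:
$$\Phi(x)\le\frac{6\theta\|x\|^2}{\tau}\qquad\text{if }\|x\|_\infty\le\tau/2.\tag{9}$$

By scaling, assume $\tau=2$. Fix $k$, and put
$$Y_1=\sum_az_a^2x_a^2,\qquad Y_2=Y^2-Y_1,\qquad Y_3=\sum_{a\ne a'}z_a^2z_{a'}^2x_a^2x_{a'}^2.$$
Since $|x_a|\le1$, we have $(Y_1-1)^+\le(Y_1^2-Y_1)^+\le Y_3$. Hence
$$(|Y|-2)^+\le\tfrac14\big[(Y_2-3)^++(Y_1-1)^+\big]\le\tfrac1{48}Y_2^2+\tfrac14Y_3.$$
Four-wise independence gives $\mathbb EY_2^2\le2q_k^2\|x\|^4$ and $\mathbb EY_3\le q_k^2\|x\|^4$. Therefore
$$\Phi(x)\le\theta\sum_k\min\big\{2^k\|x\|,\ \tfrac13\,4^{-k}\|x\|^4\big\}.$$
The terms with $2^k\le\|x\|/2$ sum to at most $\|x\|^2$. The others sum to at most $\frac{16}9\|x\|^2$. This proves (9).

Since $\mathbb E\|\gamma_v\|^2=1$, we obtain three bounds.

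* In (U), for any graph, take $\tau=\sqrt\theta$ in (7) and (8). Then $\mathrm{OPT}\le4J\sqrt\theta$.
* In (N), for any graph, take $\tau=2$ in (7) and (9). Then $\mathrm{OPT}\le8J$.
* For a far graph, in either model, take $\tau=\sqrt{\theta/J}$. By Lemma 4(b), $\|\gamma_v\|_\infty>\tau/2$ has probability at most $2\delta/\tau$ over $\gamma$ and uniform $v$. By (8) and Cauchy–Schwarz, this event contributes at most $\theta2^{J+1}\sqrt{2\delta/\tau}$ to (7). Choose $\delta$ to make this at most $1$. Then (9) gives $\mathrm{OPT}\le10\sqrt{\theta J}$.

**A lower bound for colorable graphs.** Use $\gamma$ from Lemma 4(a). The resulting demand is nonnegative and has the required moments.

For a test pair, $\langle z^{k,\omega},\gamma_v\rangle$ lies in $\{-1,0,1\}$. It is nonzero with probability $\rho=|\operatorname{supp}z^{k,\omega}|/|\mathcal L|$. We have $\mathbb E_\omega\rho=q_k$ and $\mathbb E_\omega\rho^2\le q_k^2+q_k/|\mathcal L|\le2q_k^2$. Hence
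$$\mathbb E_\omega[\rho\,1_{\rho\le4q_k}]\ge q_k/2.$$

In each test pair with $\rho\le4q_k$, give price $r_k$ to the location with positive deviation, if there is one. Give price zero to all other locations. Then
$$\lambda\in\Lambda,\qquad\mathbb E\lambda\le4\theta\le\kappa,\qquad\mathbb E\langle\lambda,\xi\rangle\ge J\theta/2.$$
The price $\frac12(\lambda-\mathbb E\lambda+4\theta)$ lies in $\Lambda$ and has mean $2\theta$ everywhere. Thus, for every $b$,
$$T(b)\ge J\theta/4-(2\theta-1)\,b(X).$$
In particular, $T(b)\le J\theta/8$ forces $b(X)>J/16$.

**Distinguishing the two cases.** Let an algorithm with ratio $\alpha$ output $b$. For a colorable graph, $b(X)>J/16$, provided that $\alpha\le\sqrt\theta/32$ in (U) or $\alpha\le\theta/64$ in (N). For a far graph, $\Psi\ge0$ gives
$$b(X)\le T(b)\le10\alpha\sqrt{\theta J}.$$
This is at most $J/16$ if $\alpha\le\sqrt{J/\theta}/160$.

Take $\theta=\lceil J^{1/2}\rceil$ in (U) and $\theta=\lceil J^{1/3}\rceil$ in (N). The conditions hold for $\alpha\le J^{1/4}/230$ and $\alpha\le J^{1/3}/230$, respectively. Comparing $b(X)$ with $J/16$ then decides Petrank's problem. ∎

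For the remark on estimating cost, Lemma 3 shows that colorable graphs in (U) have
$$\mathrm{OPT}\ge\frac{Z(4\theta)}{8\sqrt\theta}\ge\frac{J\sqrt\theta}{16}.$$
This is $\sqrt J/160$ times the upper bound for far graphs.

### A.9. Proof of Theorem 3

Every price is at most $\kappa h$. So $T(0)\le Z(\kappa)\le4\sqrt\kappa\,\mathrm{OPT}$ by Lemma 3.

For the lower bound, take $h=1$, $s_0=0$ and $\bar p=\kappa$. Apply Lemma 4 with $N=1$ and $\delta=\kappa^{-3/2}$. Divide the cube $[-\frac12,\frac12]^{\mathcal L}$ into subcubes of side $1/R$, and let $G$ be the set of their centers. Its size is a constant.

The locations are $V\times G$. The distance is $\frac\kappa2\|z-z'\|_\infty$ between $(v,z)$ and $(v,z')$, and $\kappa/2$ between locations with different $v$. Location $(v,z)$ has mean $1$ and deviation $\langle z,\gamma_v\rangle/(|V||G|)$, where $\gamma$ has covariance $Q$. Since $G$ spans $\mathbb R^{\mathcal L}$, every distribution in the ambiguity set arises from such a $\gamma$.

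**Far graphs.** Fix $\lambda\in\Lambda$ and $v$. Extend $\frac2\kappa\lambda(v,\cdot)$ to a function $f$ on the cube that is 1-Lipschitz in the sup norm. Subtract a constant so that $f(0)=0$. This does not change $\operatorname{avg}_{z\in G}f(z)z_a$, since $G$ is symmetric.

Integration by parts gives
$$\int fz_a=\int\partial_af\cdot\frac{1-4z_a^2}{8}.$$
Since $\sum_a|\partial_af|\le1$ almost everywhere, $\sum_a|\int fz_a|\le1/8$. Each function $f(z)z_a$ is 1-Lipschitz, so its average over $G$ is within $1/(2R)$ of its integral. Hence $\sum_a|\operatorname{avg}_Gfz_a|\le1$, and
$$\Psi(\xi)\le\frac\kappa2\operatorname{avg}_v\|\gamma_v\|_\infty .$$
Lemma 4(b) gives $\mathrm{OPT}\le T(0)\le\kappa\delta/2$. An algorithm with ratio $\sqrt\kappa/32$ therefore outputs $b$ with $b(X)\le T(b)\le1/64$.

**Colorable graphs.** The standard deviations sum to at most $1/2$. Take $b_i=\frac12\sqrt{\kappa\Sigma_{ii}}$ and use
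$$\Psi(\xi-b)\le\kappa\sum_i(\xi_i-b_i)^+\le\kappa\sum_i\frac{\xi_i^2}{4b_i}.$$
This shows $\mathrm{OPT}\le\sqrt\kappa/2$, so the algorithm's output has $T(b)\le\kappa/64$.

Now use $\gamma$ from Lemma 4(a), with the price $\lambda(v,z)=\frac\kappa2\big(\langle z,\gamma_v\rangle+\frac12\big)$. It lies in $\Lambda$ and has mean $\kappa/4$ everywhere. Moreover,
$$\mathbb E\langle\lambda,\xi\rangle=\frac\kappa2\cdot\frac{1-R^{-2}}{12}\ge\frac\kappa{32}.$$
Thus $T(b)\ge\kappa/32-(\kappa/4-1)\,b(X)$, and $T(b)\le\kappa/64$ forces $b(X)>1/16$. The total safety stock again distinguishes the two cases. ∎
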